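# The Limits of One-bit Memory in Distributed Detection Under a Stagewise Neyman-Pearson Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center receives conditionally independent binary messages from $n$ sensors at each stage, remembers only its last decision, and must keep its false alarm probability at most $\alpha$ at every stage. Its rule may depend on the stage index. Zeng, Ren and Wu found the limiting detection probability of the greedy Neyman-Pearson rule and matched it with a stationary algorithm. We show that this limit is never optimal. When the sensors' detection and false alarm probabilities stay away from $0$, $1$ and each other, we determine the optimal limiting miss probability up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $\alpha$, and approach it with $O(n)$ operations per stage. For fixed $\alpha$ it is doubly exponentially small in $n$, whereas the greedy one is only exponentially small. We find the exact optimum for every network at all sufficiently small $\alpha$, and at every $\alpha$ for identical symmetric sensors whose largest joint likelihood ratio is at least $5$. For every network and finite horizon, we determine the optimal miss probability up to a factor independent of the horizon and of $\alpha$. Finally, the greedy limit is exactly the optimum among rules whose expected number of decision changes is infinite.

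**Index Terms:** Distributed detection; finite memory; Neyman-Pearson criterion; time-varying fusion.

## I. Introduction

A fusion center (FC) that reports repeatedly on a fixed event can benefit from remembering its earlier decisions. Zeng, Ren and Wu [1] studied the smallest such memory, one bit, under the Neyman-Pearson (N-P) requirement that the false alarm probability never exceed $\alpha$.

Let sensor $i$ have detection probability $p_i$ and false alarm probability $q_i$. The *oracle algorithm* of [1] performs, at each stage, the most powerful test based on the new messages and the stored bit. For $n\ge2$ its detection probability converges to
$$p_{\rm or}(\alpha)=\frac{\alpha R}{1+\alpha(R-1)},\qquad R=\prod_{i=1}^nR_i,\quad R_i=\frac{p_i(1-q_i)}{q_i(1-p_i)}.\tag{1}$$
A stationary algorithm of complexity $O(n)$ has the same limit [1, Theorems 1 and 2].

It is concluded in [1, Section V] that (1) is the best limit over all sequences of fusion rules obeying the constraint. The argument there, however, optimizes only over stationary rules. We show that the optimum over all sequences is always larger, and we determine how much larger. The oracle spends its whole false alarm allowance at the first stage, so every later alarm must be paid for by withdrawing earlier ones. Spending the allowance gradually avoids this cost.

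### A. Related literature

Formula (1) is the N-P form of the two-state bound of Hellman and Cover [2] for time-invariant rules. With time-varying rules, both error probabilities can be driven to zero using four states (Cover [3]) or three (Koplowitz [4]). Two states do not suffice when likelihood ratios are bounded [4], [5]. These results do not give the value of the two-state optimum.

Cover, Freedman and Hellman [6] described the structure of optimal finite-sample rules, and Tay, Tsitsiklis and Win [7] proved that errors decay subexponentially in long tandems. Kam *et al.* [8] analyzed greedy Bayesian fusion with one bit through its trajectory in the plane of error probabilities. Greedy and optimal fusion in relay trees are compared in [9], and [10] surveys inference with limited memory. Under the stagewise constraint, we know of no previous improvement on (1).

Our algorithms use familiar components. Changing state only on the most extreme observations comes from [2] and is also used in [1]. Taking an OR of rare events is standard in finite-memory testing and in the coin problem [3], [11]. Spreading a false alarm allowance over time is the error-spending idea of [12]. The main work here is to prove converses that match suitable combinations of these components.

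### B. Main results

Write $P=\prod_ip_i$, $Q=\prod_iq_i$, $L=P/Q$ and $\ell=\prod_i\frac{1-p_i}{1-q_i}$.

(i). The limit (1) is strictly suboptimal for every network and every $\alpha\in(0,1)$, and we give explicit two-sided bounds on the optimum (Theorem 1). If $p_i,q_i$ stay away from $0$, $1$ and each other, the bounds match as $n\to\infty$ (Corollary 1). For fixed $\alpha$, the optimal miss probability is then
$$(e+o(1))\,\ell\,(1-\alpha)^{\kappa},\qquad\kappa=\frac{\ln(1-P)}{\ln(1-Q)}\ge L,$$
compared with $(1+o(1))\,\ell(1-\alpha)/(\alpha L)$ in (1). The oracle is asymptotically optimal below a critical level $\alpha_c\sim1/L$.

(ii). We find the exact optimum for every network when $\alpha$ is below an explicit level, and for identical sensors with $p_i+q_i=1$ at every $\alpha$ (Theorem 2).

(iii). For every network and horizon, a rule that never withdraws an alarm has optimal miss probability up to a factor depending only on the sensors (Theorem 3).

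(iv). Any rule whose limit beats (1) changes its decision only finitely often in expectation (Theorem 4).

When $L<5$, the low-level converses in Theorem 1 and Theorem 2(2) are proved only for rules that are never worse than chance. The other results need no such restriction.

Sections II and III give the model and the single-stage facts. Section IV develops the converse method. Section V contains the algorithm and the theorems, Section VI an example, and Section VII concluding remarks.

## II. Problem Formulation

### A. System Architecture

At stage $k$ the FC receives $\boldsymbol u^k=[u_1^k,\dots,u_n^k]\in\{0,1\}^n$. We keep the assumptions of [1].

**Assumption 1.** The hypothesis, $H_0$ or $H_1$, is the same at all stages. Given the hypothesis, all messages are independent. Sensor $i$ sends $1$ with probability $q_i$ under $H_0$ and $p_i$ under $H_1$, where $0<q_i<p_i<1$.

Starting from $u_0^0=0$, the FC announces and stores
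$$u_0^k=\Gamma^k(\boldsymbol u^k,u_0^{k-1})\in\{0,1\}.$$
The maps $\Gamma^k$ may be randomized, independently across stages. Let $q_0^k$ and $p_0^k$ be the probabilities of $u_0^k=1$ under $H_0$ and $H_1$.

The next assumption is used only where it is cited.

**Assumption 2.** For a constant $\delta>0$ independent of $n$, all sensors satisfy $q_i\ge\delta$ and $q_i+\delta\le p_i\le1-\delta$.

### B. Problem of Interest

Fix $\alpha\in(0,1)$ and put $\omega=\alpha/(1-\alpha)$. A rule $\boldsymbol\Gamma=(\Gamma^k)_{k\ge1}$ is *admissible* if $q_0^k\le\alpha$ for all $k$. We study
$$p^\star(\alpha)=\sup_{\boldsymbol\Gamma\text{ admissible}}\ \liminf_{k\to\infty}p_0^k,\qquad
\beta_K^\star(\alpha)=\inf_{\boldsymbol\Gamma\text{ admissible}}(1-p_0^K).\tag{2}$$
The first quantity is the value of problem (18) of [1].

A rule is *productive* if $p_0^k\ge q_0^k$ for all $k$. The algorithms of [1] and all those constructed below are productive.

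**Convention.** In statements marked †, the supremum in (2) is restricted to productive rules if $L<5$. It is unrestricted if $L\ge5$.

## III. Preliminaries: The Single-stage ROC Region

Let $\mathbb P_0,\mathbb P_1$ be the laws of one message vector, and let $\Lambda=\mathbb P_1/\mathbb P_0$ be its likelihood ratio (LR). Put $\bar P=\prod_i(1-p_i)$ and $\bar Q=\prod_i(1-q_i)$. The extreme values of $\Lambda$ are $L=P/Q$ and $\ell=\bar P/\bar Q$, and $R=L/\ell$.

Let $\mathcal R$ be the receiver operating characteristic (ROC) region: the set of pairs $(x,y)$ of false alarm and detection probabilities of randomized single-stage tests. It is the convex hull of the points $(\mathbb P_0(A),\mathbb P_1(A))$, and is invariant under $(x,y)\mapsto(1-x,1-y)$. Its lower boundary is a convex function $\phi$.

A fusion step uses a test $(x_j,y_j)\in\mathcal R$ when the stored bit is $j$. It sends $(q,p)=(q_0^{k-1},p_0^{k-1})$ to
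$$q'=qx_1+(1-q)x_0,\qquad p'=py_1+(1-p)y_0.\tag{3}$$

With $A$ ranging over nonempty proper subsets of $\{0,1\}^n$, define
$$\kappa=\max_A\frac{\ln\mathbb P_1(A)}{\ln\mathbb P_0(A)},\qquad
\mu=\min_A\frac{\ln\mathbb P_1(A)}{\ln\mathbb P_0(A)},$$
attained at $A_+$ and $A_-$ respectively. Then
$$L\le\kappa\le\frac{L}{\mathbb P_1(A_+)},\qquad\ell\,\mathbb P_0(A_-)\le\mu\le\ell.\tag{4}$$
To get $\kappa\ge L$ and $\mu\le\ell$, apply Bernoulli's inequality to the complements of the two unanimous patterns. The other bounds follow from $1-t\le-\ln t\le(1-t)/t$ and $\ell\le(1-y)/(1-x)\le L$.

For $\theta\ge1$ let
$$c_\theta=\min_{A\ne\emptyset}\frac{\mathbb P_1(A)}{\mathbb P_0(A)^\theta}\in(0,1].$$
Thus $c_\theta=1$ for $\theta\ge\kappa$. By convexity,
$$c_\theta x^\theta\le y\le x^\mu\qquad\text{for }(x,y)\in\mathcal R.\tag{5}$$
Since $x^\kappa$ is strictly convex, $A_+$ corresponds to a vertex of $\phi$. Hence it has the form $\{\Lambda\le t\}$.

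The exact results use two polygonal curves, both extended by $0$ at the origin:

- $\Phi$ is the convex function that linearly interpolates the points $((1-Q)^j,(1-P)^j)$, $j\ge0$.
- $\Psi$ is the concave function that linearly interpolates the points $((1-\bar Q)^j,(1-\bar P)^j)$, $j\ge0$.

Each set of nodes is closed under coordinatewise multiplication. The product of two points on either graph is therefore a convex combination of its nodes, which gives
$$\Phi(xx')\le\Phi(x)\Phi(x'),\qquad\Psi(xx')\ge\Psi(x)\Psi(x').\tag{6}$$

Call the network *regular* if $\Phi(x)\le y\le\Psi(x)$ on $\mathcal R$. The nodes of $\Phi$ lie on a convex power curve and those of $\Psi$ on a concave one. So in a regular network $A_+$ and $A_-$ can be taken to be the complements of the all-one and all-zero patterns, and
$$\kappa=\frac{\ln(1-P)}{\ln(1-Q)},\qquad\mu=\frac{\ln(1-\bar P)}{\ln(1-\bar Q)}.\tag{7}$$

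**Lemma 1.** *Every network of identical sensors is regular. Under Assumption 2, so is every network with $n\ge n_0(\delta)$.*

The proof is in Appendix A.

## IV. Barriers for One-bit Fusion

We look for curves that the trajectory $(q_0^k,p_0^k)$ cannot cross. Let $F:[0,1]\to[0,\infty)$ be concave and nondecreasing, and let $0<c\le1$. For $(x,y)\in\mathcal R$ consider the conditions
$$F(qx)\ge F(q)\,y,\tag{Z}$$
$$c\,\bigl[1-F(q+(1-q)x)\bigr]\le(1-F(q))(1-y).\tag{S}$$
They concern steps that can only clear the bit and steps that can only set it. These two kinds of step turn out to control all others.

**Lemma 2.**

(1). *Suppose $F(1)=1$ and (Z), (S) hold for all $q\in[0,1]$. Then every rule, admissible or not, satisfies $1-p_0^k\ge c^k(1-F(q_0^k))$.*

(2). *Suppose $p_{\rm or}(\alpha)\le F(\alpha)\le1$, (Z) holds for $q\le\alpha$, and (S) holds with $c=1$ whenever $q\le\alpha$ and $(1-q)x\le\alpha$. Then every productive admissible rule satisfies $p_0^k\le F(q_0^k)$. Productivity is unnecessary if either (a) $L\omega\le1-\ell$, or (b) $L\ge5$ and $\alpha\le1/L$.*

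*Proof.* Both parts use induction on $k$, the case $k=0$ being immediate. In (3) put $h=(1-q)x_0$. Since $qx_1\le q$, concavity gives
$$F(q')\ge F(qx_1)+F(q+h)-F(q).\tag{8}$$

(1). We induct over all rules at once, allowing either initial bit. Complementing the bit of stage $k-1$ and exchanging the two tests of stage $k$ leaves $u_0^k$ unchanged. We may therefore assume $y_1\ge y_0$, so that $1-p'$ is nonincreasing in $p$. With $G=1-F(q)$,
$$\begin{aligned}
1-p'&\ge c^{k-1}G(1-y_0)+(1-c^{k-1}G)(1-y_1)\\
&\ge c^k[1-F(q+h)]+F(q)(1-y_1)\\
&\ge c^k[1-F(q+h)+F(q)-F(qx_1)]\\
&\ge c^k[1-F(q')].
\end{aligned}$$

(2). Here $h\le q'\le\alpha$. If $y_1\ge y_0$, then
$$p'\le F(q)y_1+(1-F(q))y_0\le F(q')$$
by (Z), (S) and (8). Assume from now on that $y_1<y_0$.

For a productive rule, $p'\le\tilde y:=qy_1+(1-q)y_0$, and $(q',\tilde y)\in\mathcal R$ by convexity. Condition (S) at $q=0$ gives $\tilde y\le F(q')$.

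For a general rule write $(x,y)=(x_0,y_0)$. Then $p'\le y$ and $(1-\alpha)x\le q'\le\alpha$, so $x\le\omega$. Put $b=F(\alpha)$.

In case (a), $b\ge p_{\rm or}(\alpha)=L\omega/(L\omega+\ell)\ge L\omega$. By concavity,
$$y\le Lx\le L\omega q'/\alpha\le bq'/\alpha\le F(q').$$

In case (b), put $\lambda=1-2\alpha$. Then $(\lambda x,\lambda y)\in\mathcal R$ and $\alpha x+(1-\alpha x)\lambda x\le q'$. Apply (S) at $\alpha x$, and then (Z) at $\alpha$:
$$F(q')\ge\lambda y+F(\alpha x)(1-\lambda y)\ge y\,[\lambda+b(1-\lambda y)].$$
The bracket is at least $1$ when $b\lambda(1-y)\ge(1-b)(1-\lambda)$. This holds because $\omega\le1/4$ and
$$\frac b{1-b}\cdot\frac\lambda{1-\lambda}\cdot(1-y)\ge R\omega\cdot\frac{1-\omega}{2\omega}\cdot\ell(1-\omega)=\frac{L(1-\omega)^2}2>1,$$
the case $b=1$ being trivial. ∎

For $\theta>1$ put $a_\theta=(1-\mu)/(\theta-\mu)$. For $0<a\le a_\theta$, let $b=a\theta/(a\theta+(1-a)\mu)$ and
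$$F_{\theta,a}(q)=\begin{cases}b\,(q/a)^\mu,&q\le a,\\[2pt]1-(1-b)\left(\dfrac{1-q}{1-a}\right)^{\theta},&q\ge a.\end{cases}$$

**Lemma 3.** *The function $F=F_{\theta,a}$ is concave and increasing. It satisfies (S) with $c=c_\theta$ on $[0,1]$, and (Z) on $[0,a]$. If $a=a_\theta$, it satisfies (Z) on $[0,1]$, and*
$$1-F(q)\ge\mu(1-a_\theta)^{1-\theta}(1-q)^\theta,\tag{9}$$
*with equality for $q\ge a_\theta$.*

*Proof.* Both pieces are concave and increasing, and their derivatives agree at $a$.

The function $(1-q)F'-\theta(1-F)$ vanishes on $[a,1)$. On $(0,a)$ its derivative is
$$F'(q)\left[\theta-1-(1-\mu)\frac{1-q}q\right]\le0,$$
because $q\le a_\theta$. The function is thus nonnegative, which means that $(1-F(q))/(1-q)^\theta$ is nonincreasing. Together with $c_\theta(1-x)^\theta\le1-y$ from (5), this gives (S).

Next, $\mu F-qF'$ vanishes on $(0,a]$. On $(a,1)$ its derivative is
$$F'(q)\left[(\theta-1)\frac q{1-q}-(1-\mu)\right],$$
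which is nonnegative if $a=a_\theta$. So $F(q)/q^\mu$ is nonincreasing on the range claimed, and (Z) follows from $y\le x^\mu$.

For $a=a_\theta$ we have $1-b=\mu(1-a)$. The first monotonicity property then gives (9). ∎

## V. Low-complexity Fusion Beyond the Oracle Limit

### A. Algorithm Development and Analysis

We use two elementary steps, each of which otherwise keeps the bit:

- $\mathsf Z_v$: if all sensors report $0$, write $0$ with probability $v$.
- $\mathsf S_w$: if all sensors report $1$, write $1$ with probability $w$.

They act on $(q,p)$ by
$$\mathsf Z_v(q,p)=\bigl((1-v\bar Q)q,\ (1-v\bar P)p\bigr),\qquad
\mathsf S_w(q,p)=\bigl(q+wQ(1-q),\ p+wP(1-p)\bigr).$$
More generally, a *latch step* replaces the bit by its OR with a test $(x,y)\in\mathcal R$. It multiplies $1-q$ by $1-x$ and $1-p$ by $1-y$.

Fix a level $a\in(0,\alpha]$. Let $v\in(0,1]$ be the largest number for which the solution $w$ of
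$$wQ(1-a+av\bar Q)=av\bar Q\tag{10}$$
is at most $1$. We have $v=1$ exactly when
$$a\le\alpha_0:=\frac Q{Q+\bar Q-Q\bar Q}.$$

The algorithm has three phases.

1. **Alternate.** Repeat $m$ times the step $\mathsf Z_v$ followed by the step $\mathsf S_w$.
2. **Latch.** Perform finitely many latch steps with LR tests whose sizes $x_j$ satisfy $(1-a)\prod_j(1-x_j)\ge1-\alpha$.
3. **Hold.** Keep the bit at all later stages.

Each stage costs $O(n)$ operations. In the instances below, Phase 2 uses at most two distinct tests, so the FC needs only the stage index and a constant number of precomputed parameters.

The map $\mathsf S_w\mathsf Z_v$ is an increasing affine contraction in each coordinate. By (10) its fixed point is $(a,b)$, where $wP(1-b+bv\bar P)=bv\bar P$. Dividing this equation by (10) and using $R\bar P=L\bar Q$ gives
$$b=\frac{aR}{1+a(R-1)-av\bar Q(L-1)}>p_{\rm or}(a).\tag{11}$$
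Starting from $(0,0)$, Phase 1 keeps $q_0^k\le a$, and its endpoint tends geometrically to $(a,b)$ as $m\to\infty$. In Phase 2 the false alarm probability rises to at most $\alpha$. The algorithm is therefore admissible, and
$$1-p^\star(\alpha)\le(1-b)\prod_j(1-y_j),\tag{12}$$
where $y_j$ are the powers of the latch tests.

Define $\alpha_c=(1-\mu)/(\kappa-\mu)$, $\gamma=\mathbb P_1(A_+)^2\,\mathbb P_0(A_-)$, and
$$B(\alpha)=\begin{cases}\dfrac{(1-\alpha)\mu}{\alpha\kappa+(1-\alpha)\mu},&\alpha\le\alpha_c,\\[10pt]\mu(1-\alpha_c)^{1-\kappa}(1-\alpha)^\kappa,&\alpha\ge\alpha_c.\end{cases}$$

**Theorem 1.** *For every network and every $\alpha\in(0,1)$, we have $p^\star(\alpha)>p_{\rm or}(\alpha)$ and*
$$B(\alpha)\le1-p^\star(\alpha)\le B(\alpha)/\gamma.\tag{13}$$
*For $\alpha<\alpha_c$, the left inequality is subject to convention †.*

*Proof.* Strict improvement follows from (11) with $a=\alpha$ and no latch steps.

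For the left inequality with $\alpha\ge\alpha_c$, apply Lemma 2(1) and (9) to $F_{\kappa,\alpha_c}$, noting that $c_\kappa=1$. For $\alpha<\alpha_c$, apply Lemma 2(2) to $F_{\kappa,\alpha}$. Its remaining hypotheses follow from (4): $\kappa/\mu\ge R$ gives $F(\alpha)=1-B(\alpha)\ge p_{\rm or}(\alpha)$, and $\alpha_c\le1/\kappa\le1/L$.

For the right inequality take $a=\min\{\alpha,\alpha_c\}$. By (11) and (4),
$$1-b\le1-p_{\rm or}(a)\le\frac{\kappa}{\mu R}B(a)\le\frac{B(a)}{\mathbb P_1(A_+)\mathbb P_0(A_-)}.$$
This suffices if $\alpha\le\alpha_c$. Otherwise latch $j$ times on the event $\boldsymbol u^k\notin A_+$, where $j\ge0$ is the largest integer with $(1-a)\mathbb P_0(A_+)^j\ge1-\alpha$. Then
$$\mathbb P_1(A_+)^{j+1}=\mathbb P_0(A_+)^{\kappa(j+1)}\le\left(\frac{1-\alpha}{1-a}\right)^\kappa=\frac{B(\alpha)}{B(a)},$$
and (12) completes the proof. ∎

**Corollary 1.** *Under Assumption 2, as $n\to\infty$,*
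$$1-p^\star(\alpha)=\bigl(1+O((1-\delta)^n)\bigr)B(\alpha)$$
*uniformly in $\alpha\in(0,1)$, with $\kappa,\mu$ given by (7) and $\alpha_c\sim1/L$. In particular, uniformly for $\alpha\ge\alpha_c$,*
$$1-p^\star(\alpha)=(e+o(1))\,\ell\,(1-\alpha)^\kappa,\qquad\kappa\ge(1+\delta)^n.\tag{14}$$
*For $\alpha\le\alpha_c$, both $p^\star\sim p_{\rm or}$ and $1-p^\star\sim1-p_{\rm or}$.*

*Proof.* For large $n$ we have $L\ge(1+\delta)^n\ge5$, and Lemma 1 gives
$$\gamma=(1-P)^2(1-\bar Q)=1-O((1-\delta)^n).$$
By (4), $\kappa\sim L\to\infty$ and $\mu\sim\ell\to0$. Hence
$$(1-\alpha_c)^{1-\kappa}=\left(1+\frac{1-\mu}{\kappa-1}\right)^{\kappa-1}\to e.$$
For $\alpha\le\alpha_c$, the odds $p^\star/(1-p^\star)$ lie between $R\omega$ and $(\kappa/\mu)\omega\sim R\omega$. ∎

With polygonal barriers the gap in (13) can be closed at finite $n$. Put
$$\zeta=\frac{1-\bar P}{1-\bar Q},\qquad\tau=\min\{R_1,\dots,R_n,\zeta,1/\ell\}>1.$$

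**Theorem 2.**

(1). *For every network, if $\alpha\le\alpha_0$ and $L\omega\le1-1/\tau$, then*
$$p^\star(\alpha)=\frac{\alpha R}{1+\alpha(R-1)-\alpha\bar Q(L-1)}.\tag{15}$$

(2).† *If the network is regular and $p_i+q_i\le1$ for all $i$, then (15) holds for all $\alpha\le\alpha_0$.*

(3). *If the network is regular and $p_i+q_i=1$ for all $i$, then for all $\alpha\ge\alpha_0$,*
$$p^\star(\alpha)=1-\alpha_0\,\Phi\!\left(\frac{1-\alpha}{L\alpha_0}\right).\tag{16}$$

*In each case the algorithm with $a=\min\{\alpha,\alpha_0\}$ approaches the optimum as $m\to\infty$.*

The proof is in Appendix B.

### B. Comparison with the Oracle Algorithm: Transient Performance and Decision Changes

The latch phase behind (14) lasts on the order of $1/Q$ stages for fixed $\alpha$. We next describe what is possible earlier. Define
$$B_K(\alpha)=\sup_{\theta\ge1}\ (c_\theta)^K(1-\alpha)^\theta,\qquad D=-\mathbb E_0\ln\Lambda,\qquad V=\sum_{i=1}^n(\ln R_i)^2.$$

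**Theorem 3.**

(1). *For every network, every $\alpha\in(0,1)$ and every $K\ge1$,*
$$\mu\,B_K(\alpha)\le\beta_K^\star(\alpha)\le B_K(\alpha)/\ell.$$
*The upper bound is met by latch steps alone, using at most three distinct LR tests.*

(2). *The rule that latches at stage $k$ on the event*
$$\ln\Lambda(\boldsymbol u^k)>-D+\sqrt{\tfrac V2\ln\tfrac{k(k+1)}\alpha}$$
*is admissible. Under Assumption 2, with $\alpha$ fixed and $n\to\infty$, it satisfies*
$$\ln(1-p_0^k)=-(1+o(1))\,kD$$
*uniformly over $1\le k\le K_n$, whenever $\ln K_n=o(n)$. No level-$\alpha$ test with access to all $kn$ messages has a better exponent.*

The proof is in Appendix C. Part (2) is the usual argument for Stein's lemma combined with error spending. In its setting, $D$ and $\ln R$ are both of order $n$, so this rule passes the oracle's limit after a number of stages bounded independently of $n$.

The next theorem identifies a class of rules, including time-varying ones, over which (1) is exactly optimal.

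**Theorem 4.** *If an admissible rule has $\liminf_kp_0^k>p_{\rm or}(\alpha)$, then the expected number of stages with $u_0^k\ne u_0^{k-1}$ is finite under both hypotheses. Hence $p_{\rm or}(\alpha)$ is the optimal limit among admissible rules for which either expectation is infinite.*

*Proof.* Choose $b>p_{\rm or}(\alpha)$ with $p_0^k\ge b$ for all large $k$. Then
$$s_1:=\frac{L(1-b)}{1-\alpha}<s_2:=\frac{\ell b}{\alpha}.$$
Let $h_k,g_k$ be the probabilities of the changes $0\to1$ and $1\to0$ at stage $k$ under $H_0$. Let $h_k',g_k'$ be those under $H_1$.

Since $y_0\le Lx_0$ and $1-y_1\ge\ell(1-x_1)$, for large $k$ we have $h_k'\le s_1h_k$ and $g_k'\ge s_2g_k$. The bounded sequence $p_0^k-s_1q_0^k$ thus drops by at least $(s_2-s_1)g_k$ at stage $k$, so $\sum g_k<\infty$. Boundedness of $q_0^k$ gives $\sum h_k<\infty$, hence $\sum h'_k<\infty$. Boundedness of $p_0^k$ then gives $\sum g_k'<\infty$.

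Finally, the stationary algorithm of [1, Section V-A] is admissible and has limit (1). Its decisions form an irreducible two-state Markov chain, so they change infinitely often. ∎

## VI. Numerical Example

Take identical sensors with $p_i=0.67$ and $q_i=\alpha=0.33$, as in the first simulation of [1]. Theorem 2(3) applies to each row below. The entries are rounded evaluations of (1) and (16).

| $n$ | $\alpha_0$ | Oracle miss probability | Optimal miss probability | Latch steps |
|---|---|---|---|---|
| 2 | 0.214 | $1.1\times10^{-1}$ | $5.3\times10^{-2}$ | 2 |
| 4 | 0.056 | $7.0\times10^{-3}$ | $7.0\times10^{-5}$ | 29 |
| 6 | 0.014 | $4.1\times10^{-4}$ | $6.3\times10^{-15}$ | 299 |

## VII. Conclusion and Discussion

Under Assumption 2 and at a fixed false alarm level, one bit of memory supports a miss probability doubly exponentially small in the number of sensors. The constraint and the $O(n)$ cost per stage are those of [1], and the converse matches up to a factor $1+o(1)$.

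By Theorem 4, any improvement on the oracle limit requires the decision to settle. The gain therefore relies on the hypothesis staying fixed.

We have not determined the exact optimum at finite $n$ outside the ranges of Theorem 2. Nor have we determined how much rules that are sometimes worse than chance can gain at low levels when $L<5$.

## Appendix A: Proof of Lemma 1

Replacing $(q_i,p_i)$ by $(1-p_i,1-q_i)$ exchanges the coordinates of $\mathcal R$ and replaces $\Phi$ by $\Psi^{-1}$. Both classes of networks are closed under this operation. It therefore suffices to prove $\phi\ge\Phi$.

*Part I: identical sensors.* Let $N$ be the number of zeros in a message vector and let $r=1/R_1$, so that $\Lambda$ is proportional to $r^N$. Fix $0\le i\le n$. We claim that
$$(x,y):=\bigl(\mathbb P_0(N=i\mid N\ge i),\ \mathbb P_1(N=i\mid N\ge i)\bigr)\in\mathcal R.\tag{17}$$

The binomial law is log-concave and so has nondecreasing hazard rates. Hence $g_j=\mathbb E_0[r^{N-j}\mid N\ge j]$ is nondecreasing in $j$. With $g=g_i$, we have $y=x/g\ge x$ and
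$$g\ge x+(1-x)rg,\quad\text{that is,}\quad(1-r)(g-x)\ge rx(1-g).\tag{18}$$

Let $j$ be the least integer with $\mathbb P_0(N\le j)\ge x$. Then $j\le i$, since $\mathbb P_0(N>i)\le1-x$. Put
$$\pi=\mathbb P_0(N<j),\qquad T=\mathbb E_0[(r^{N-j}-1)\mathbf 1_{N<j}]\ge\pi(1-r)/r.$$
The size-$x$ test that declares $H_1$ for $N<j$ and randomizes at $N=j$ has power
$$\frac{x+T}{T+\pi+(1-\pi)g_j}\ge\frac{x+T}{T+\pi+(1-\pi)g}\ge\frac xg.$$
The last inequality is equivalent to $T(g-x)\ge\pi x(1-g)$, which follows from (18). Since also $(x,x)\in\mathcal R$, this proves (17).

The vertices of $\phi$ have abscissae $\xi_i=\mathbb P_0(N\ge i)$. For $t\in[\xi_{i+1},\xi_i]$, the point $(t/\xi_i,\phi(t)/\phi(\xi_i))$ lies on the segment from $(1,1)$ to $(1-x,1-y)$, and hence in $\mathcal R$. Thus
$$\phi(t)\ge\phi(\xi_i)\,\phi(t/\xi_i).\tag{19}$$

We have $\phi=\Phi$ on $[\xi_1,1]$. Suppose $\phi\ge\Phi$ on $[\xi_i,1]$ for some $i\ge1$, and take a positive $t\in[\xi_{i+1},\xi_i)$. Iterate (19) until the argument enters $[\xi_i,1]$, say $d$ times. By (6),
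$$\phi(t)\ge\Phi(\xi_i)^d\,\Phi(t/\xi_i^d)\ge\Phi(t).$$
Induction on $i$ finishes this part.

*Part II: large networks.* Bernoulli's inequality gives $\Phi(t)\le t^L$. Also $\Phi(1-Q)=1-P$. By convexity and the symmetry of $\mathcal R$, it suffices to show $1-y\ge(1-x)^L$ at every upper vertex $(x,y)$ other than $(0,0)$, $(Q,P)$ and $(1,1)$.

The alarm set of such a vertex contains the all-one pattern and a pattern with exactly one zero, so $x\ge(1+\delta)Q$. Every pattern except the all-one pattern has LR at most $L/(1+\delta)$. Hence
$$y\le(1-\eta)Lx,\qquad\eta=\delta^2/(1+\delta)^2.$$

If $y\le\eta$, then $-\ln(1-y)\le y/(1-\eta)\le Lx\le-L\ln(1-x)$, as required.

If $y>\eta$, the Cauchy-Schwarz inequality gives
$$\eta^2\le x\,\mathbb E_0\Lambda^2=xL\prod_i\left(p_i+\frac{1-p_i}{R_i}\right)\le xL(1-\eta)^n.$$
For $n\ge n_0(\delta)$ this implies $(L-1)x\ge n\ln(1/\delta)\ge\ln(1/\ell)$. Therefore
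$$(1-x)^L\le(1-x)e^{-(L-1)x}\le\ell(1-x)\le1-y.\qquad∎$$

## Appendix B: Proof of Theorem 2

Write $\mathsf S=\mathsf S_1$ and $\mathsf Z=\mathsf Z_1$. Let $a=\min\{\alpha,\alpha_0\}$, let $b$ be given by (11) with $v=1$, and put $(a',b')=\mathsf Z(a,b)$. The fixed point equations give
$$s:=\frac{\ell b}a=\frac{L(1-b')}{1-a'}.\tag{20}$$
The value (15) is approached by (11), so statements (1) and (2) need only converses.

*Part I: statement (1).* Here $a=\alpha$. Define
$$\psi(t)=1-\ell(1-t)-(\tau-1)\ell\,(1-\bar Q-t)^+,\qquad F(q)=b\,\psi(q/\alpha).$$
The function $F$ passes through $(a',b')$ and $(\alpha,b)$. It has slope $s\tau$ to the left of $a'$ and slope $s$ to the right. Since $\tau\le\zeta$, we have $\psi(t)\ge\tau t$ on $[0,1-\bar Q]$. In particular $F\ge0$.

Every pattern except the all-zero pattern has LR at least $\ell\tau$, so $y\le\psi(x)$ on $\mathcal R$. Condition (Z) on $[0,\alpha]$ thus follows from
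$$\psi(tx)\ge\psi(t)\psi(x),\qquad t,x\in[0,1],$$
which we now verify. For $t\le1-\bar Q$,
$$\psi(t)-\psi(tx)=\ell\tau t(1-x)\le\psi(t)\,\ell(1-x)\le\psi(t)(1-\psi(x)).$$
At $t=1$ there is equality. On $[1-\bar Q,1]$, the function $\psi(tx)$ is concave in $t$ and $\psi(t)\psi(x)$ is affine in $t$, so the two endpoints suffice.

For (S), let $q\le\alpha$, $h=(1-q)x\le\alpha$ and $d=(a'-q)^+$. By (20),
$$(1-F(q))y\le L(1-F(q))x\le sh+s(L\tau-1)\,d\,x,$$
whereas
$$F(q+h)-F(q)=sh+s(\tau-1)\min\{h,d\}.$$
Now $d\,x=dh/(1-q)\le\omega\min\{h,d\}$, and $L\tau\omega\le\tau-1$ by hypothesis. This proves (S).

Finally $L\omega\le1-1/\tau\le1-\ell$. Case (a) of Lemma 2(2) gives $p_0^k\le b$ for every admissible rule.

*Part II: statement (2).* Since $1-q_j\ge p_j$ and $1-p_j\ge q_j$, telescoping gives
$$\bar Q-\bar P=\sum_i(p_i-q_i)\prod_{j<i}(1-q_j)\prod_{j>i}(1-p_j)\ge P-Q.$$
Also $\bar Q\ge P$. Hence $\zeta-1\ge(P-Q)/(1-P)$, that is,
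$$(1-P)(1-\bar P)\ge(1-Q)(1-\bar Q).\tag{21}$$
By (11), $b/a$ decreases with $a\in(0,\alpha_0]$. At $a=\alpha_0$,
$$a=\frac Q{1-(1-Q)(1-\bar Q)},\qquad b=\frac P{1-(1-P)(1-\bar P)}.$$
So (21) gives $b\ge La$ for all $a\le\alpha_0$, and thus
$$a\le1/L,\qquad s\ge L\ell.\tag{22}$$

Define
$$F(q)=\begin{cases}b\,\Psi(q/a),&0\le q\le a,\\[2pt]1-(1-b')\,\Phi\!\left(\dfrac{1-q}{1-a'}\right),&a'\le q\le1.\end{cases}\tag{23}$$
Put $a''=Q+(1-Q)a'$, which is at least $a$ because $a\le\alpha_0$. By (20), both formulas describe the same line on $[a',a]$. So $F$ is a concave increasing bijection of $[0,1]$. It has slope $s$ on $[a',a'']$, and slope at least $s\zeta$ to the left of $a'$. Condition (Z) on $[0,a]$ follows from (6) and regularity.

Let $\mathcal K=\{(q,p)\in[0,1]^2:p\le F(q)\}$. We show that $\mathsf S\mathcal K\subseteq\mathcal K$. By monotonicity and continuity, it is enough to consider $\mathbf z=(q,F(q))$ with $q>0$.

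(a) Case 1: $q\ge a'$. Then $\mathsf S\mathbf z$ lies on the graph, since $\Phi((1-Q)t)=(1-P)\Phi(t)$.

(b) Case 2: $q<a'\le Q+(1-Q)q$. The segment from $\mathbf z$ to $(a',b')$ has slope at least $s\zeta$. Its image under $\mathsf S$ has slope at least $s\zeta(1-P)/(1-Q)\ge s$, by (21). The image lies over $[a',a'']$, where $F$ has slope $s$, and its right endpoint is on the graph. Hence its left endpoint $\mathsf S\mathbf z$ is in $\mathcal K$.

(c) Case 3: $Q+(1-Q)q<a'$. The point $\mathbf z'=\mathsf Z^{-1}\mathbf z$ is again on the graph. Finitely many applications of $\mathsf Z^{-1}$ lead to Case 1 or 2. By induction on their number, we may assume $\mathsf S\mathbf z'\in\mathcal K$. Direct calculation gives
$$\mathsf S\mathbf z=\mathsf Z\mathsf S\mathbf z'+(Q\bar Q,\ P\bar P).\tag{24}$$
The abscissa of $\mathsf S\mathbf z$ is below $a'$, so that of $\mathsf S\mathbf z'$ is below $a$. By (Z), $\mathsf Z\mathsf S\mathbf z'\in\mathcal K$. The added vector in (24) has slope $L\ell\le s$, while $F$ has slope at least $s$ on $[0,a']$. Hence $\mathsf S\mathbf z\in\mathcal K$.

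For $t\in(0,1]$, the point
$$\bigl(1-(1-q)t,\ 1-(1-F(q))\Phi(t)\bigr)$$
is a convex combination of two consecutive iterates $\mathsf S^j\mathbf z$, so it lies in $\mathcal K$. It also does for $t=0$. Taking $t=1-x$ and using $\Phi(1-x)\le1-y$ proves (S) with $c=1$ on all of $[0,1]$. Lemma 2(2) and (22) give statement (2).

*Part III: statement (3).* Now $a=\alpha_0$, $\bar Q=P$ and $\bar P=Q$. Consequently
$$\Psi=\Phi^{-1},\qquad b=L\alpha_0,\qquad(a',b')=(1-b,1-a).$$
The reflection $J(q,p)=(1-p,1-q)$ exchanges the two pieces of (23), so $J\mathcal K=\mathcal K$. Moreover $J\mathsf SJ=\mathsf Z$. Part II therefore gives $\mathsf Z\mathcal K\subseteq\mathcal K$.

By convexity, $(qx,F(q)\Psi(x))\in\mathcal K$ for all $q,x\in[0,1]$. Regularity now gives (Z) on all of $[0,1]$. By Lemma 2(1), $p^\star(\alpha)\le F(\alpha)$, which is the right side of (16).

For achievability, choose $j\ge0$ and $w\in[0,1)$ with $(1-a)(1-Q)^j(1-wQ)=1-\alpha$. Let Phase 2 consist of $j$ steps $\mathsf S$ and one step $\mathsf S_w$. Since $(a,b)=\mathsf S(a',b')$, the bound (12) equals
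$$(1-b')(1-P)^{j+1}(1-wP)=1-F(\alpha).\qquad∎$$

## Appendix C: Proof of Theorem 3

*Part I: statement (1).* For $\theta>1$, apply Lemma 2(1) to $F_{\theta,a_\theta}$. By (9), every admissible rule satisfies
$$1-p_0^K\ge\mu\,(c_\theta)^K(1-\alpha)^\theta.$$
The case $\theta=1$ follows by continuity. This proves the lower bound.

For the upper bound put $T=-\ln(1-\alpha)$ and
$$\chi(t)=-\ln\phi(e^{-t})-t,\qquad t\ge0.$$
The ratio $\phi(x)/x$ is nondecreasing, equals $\ell$ for $x\le\bar Q$, and equals $1$ at $x=1$. So $\chi$ is continuous and nondecreasing, starts at $0$, and is eventually equal to $\ln(1/\ell)$.

For $\theta\ge1$ we have $\sup_t[\chi(t)-(\theta-1)t]=-\ln c_\theta$. The least concave majorant of $\chi$ is therefore
$$\hat\chi(t)=\inf_{\theta\ge1}[(\theta-1)t-\ln c_\theta],$$
and $-\ln B_K(\alpha)=T+K\hat\chi(T/K)$.

Because $\chi$ is continuous and eventually equal to its maximum, there are $t'\le t''$ and $\lambda\in[0,1)$ with
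$$T/K=(1-\lambda)t'+\lambda t'',\qquad\hat\chi(T/K)=(1-\lambda)\chi(t')+\lambda\chi(t'').$$
Set $\lfloor\lambda K\rfloor$ of the numbers $t_1,\dots,t_K$ equal to $t''$ and the rest equal to $t'$. Then increase one of them so that their sum is $T$. This gives
$$\sum_k\chi(t_k)\ge K\hat\chi(T/K)-\ln(1/\ell).$$
At stage $k$, latch on the N-P test of size $1-e^{-t_k}$, and hold the bit after stage $K$. This rule is admissible, and
$$1-p_0^K=\exp\Bigl(-T-\sum_k\chi(t_k)\Bigr)\le B_K(\alpha)/\ell.$$

*Part II: statement (2).* Under $H_0$, $\ln\Lambda$ has mean $-D$ and is a sum of independent terms with ranges of length $\ln R_i$. By Hoeffding's inequality [13], a deviation of $t$ from the mean in a given direction has probability at most $e^{-2t^2/V}$.

Let $\sigma_k$ be the square root in the threshold. The test at stage $k$ has size at most $\alpha/(k(k+1))$, so the rule is admissible by the union bound. Its miss probability is at most $e^{-D+\sigma_k}$, since $\mathbb P_1(\Lambda\le z)\le z$. As $\sigma_k$ increases with $k$,
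$$1-p_0^k\le e^{-k(D-\sigma_k)}.$$

Conversely, take any level-$\alpha$ test on the messages of $k$ stages, and put $t=\sqrt{\frac{kV}2\ln\frac2{1-\alpha}}$. With $H_0$-probability at least $(1-\alpha)/2$, the test declares $H_0$ and the total log-LR is at least $-kD-t$. Its miss probability is thus at least $\frac{1-\alpha}2e^{-kD-t}$.

Under Assumption 2, $D$ is of order $n$ and $V=O(n)$. Hence $\sigma_k=o(D)$ and $t=o(kD)$, uniformly for $k\le K_n$. ∎
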